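\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper, margin = 1in]{geometry}
\usepackage{mathtools, amssymb, amsthm, thmtools, thm-restate}
\usepackage[square, authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cost}{\mathtt{cost}}
\newcommand{\opt}{\mathtt{opt}}
\newcommand{\Chase}{\mathtt{Chase}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diam}{diam}

\title{Dimension Controls Online Chasing under Nonpositive Curvature}
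\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An online player moves in a metric space and must enter each of a sequence of requested sets, paying the distance traveled. For convex requests in a normed space, the optimal competitive ratio is linear in the dimension. \citet{Pap} showed that balls in a metric space of bounded doubling dimension can be impossible to chase, and asked for a condition that makes ball chasing possible without linear structure.

We prove that nonpositive curvature is such a condition, and that it restores a \emph{polynomial} dependence on dimension. In every complete CAT(0) space of doubling dimension $\rho$, a deterministic algorithm chases balls, convex sets and convex functions with competitive ratio $O(\rho^8\log\rho)$. No smoothness or lower curvature bound is assumed. For polyhedral spaces we also prove a converse. A finite Euclidean complex of dimension $n$ with $N$ simplices has ball chasing ratio at most $\mathrm{poly}(n)\log N$ if it is CAT(0), and has infinite ratio otherwise.
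\end{abstract}

\section{Introduction and Related Work}

Fix a metric space $(X,d)$ and a family $\cC$ of nonempty subsets. In the $(X,d,\cC)$-chasing problem, a player starts at $x_0\in X$. At each time $t$ it learns a request $K_t\in\cC$ and chooses a point $x_t\in K_t$. We compare its movement with that of the best path in hindsight:
\[
\cost_T=\sum_{t=1}^T d(x_{t-1},x_t),\qquad
\opt_T=\inf_{y_0=x_0,\ y_t\in K_t}\ \sum_{t=1}^T d(y_{t-1},y_t).
\]
The competitive ratio $R(X,d,\cC)$ is the infimum of the numbers $C$ for which some deterministic online algorithm guarantees $\cost_T\le C\cdot\opt_T$ for all starting points and request sequences.

\citet{FL} posed the problem for convex subsets of $\R^n$, and \citet{BLLS} proved the first finite bound in all dimensions, $2^{O(n)}$. The step from exponential to polynomial was taken by \citet{AGTG} and \citet{Sel} using Steiner points. Sellke's bound is $n$ in every norm, and \citet{Chr} recently proved a matching lower bound $\Omega(n)$ in every norm. For nested requests, the optimal ratios in $\ell_p^n$ are now known up to constants \citep{CLW}. In Euclidean space, the ambient dimension can be replaced by the dimension of the requests \citep{AGG}.

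\citet{Pap} asked whether a metric notion of dimension plays the same role when there is no linear structure, with closed balls in place of convex sets. He constructed spaces of bounded doubling and Assouad dimension in which ball chasing has infinite ratio, and left open the problem of finding a condition under which balls can be chased.

The algorithms above rely on centroids, affine sections, or averages over linear functionals, so they do not apply directly to this problem. The published work we know on curved spaces concerns regret \citep{Par, HWA} or the length of self-contracted curves \citep{Oht}, which corresponds to the greedy algorithm on nested requests. It does not give competitive algorithms for general request sequences.

\begin{definition}
A geodesic space is \textbf{CAT(0)} if for all $x,y,z$ and $\tau\in[0,1]$, the point $[x,y]_\tau$ at fraction $\tau$ of a geodesic from $x$ to $y$ satisfies
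\begin{equation}\label{cat}
d^2(z,[x,y]_\tau)\le(1-\tau)\,d^2(z,x)+\tau\, d^2(z,y)-\tau(1-\tau)\,d^2(x,y).
\end{equation}
A \textbf{Hadamard space} is a complete CAT(0) space. A subset is \textbf{convex} if it contains the geodesic between any two of its points. The \textbf{doubling dimension} of a metric space is the least $\rho$ such that each ball is covered by at most $2^\rho$ balls of half the radius.
\end{definition}

Hadamard spaces include Hilbert spaces, trees, Euclidean buildings, and complete simply connected manifolds of nonpositive curvature. They may branch and be singular at every scale.

\paragraph{Our Results.}
Our main theorem constrains only the requests. The ambient space may have infinite dimension.

\begin{restatable}{theorem}{mainthm}\label{main}
Let $X$ be a Hadamard space, let $\rho\ge1$, and let $n\ge1$ be an integer. Let $\cC$ be the family of nonempty closed convex subsets of $X$ with doubling dimension at most $\rho$ and topological dimension at most $n$. Then
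\[
R(X,d,\cC)=O\big(\rho\, n^7\log(2n)\big),
\]
with an absolute implied constant.
\end{restatable}

Topological dimension never exceeds doubling dimension, so the latter alone controls the ratio. The result also extends to convex function chasing. There, a request is a lower semicontinuous function $f_t:X\to[0,\infty)$ that is convex along geodesics, and the player pays $d(x_{t-1},x_t)+f_t(x_t)$.

\begin{corollary}\label{cor}
In a Hadamard space of doubling dimension at most $\rho$, where $\rho\ge2$, closed balls, closed convex sets and convex functions can be chased with competitive ratio $O(\rho^8\log\rho)$.
\end{corollary}

\begin{remark}
Euclidean space $\R^n$ has doubling dimension $\Theta(n)$, so by \citet{Chr} the worst ratio in Corollary~\ref{cor} is $\rho^{\Theta(1)}$. This holds for balls too. A compact convex $K\subset\R^n$ can be simulated by repeatedly requesting a ball that contains $K$ and is at least half as far from the player as $K$ is. These requests do not raise the offline cost, and they drive any competitive player arbitrarily close to $K$.
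\end{remark}

Our second theorem shows that, among polyhedral spaces, nonpositive curvature is exactly the condition Papazov asked for.

\begin{restatable}{theorem}{complexthm}\label{complex}
Let $X$ be a finite connected Euclidean simplicial complex with its intrinsic metric, of dimension $n\ge1$ and with $N$ simplices. Let $\cC$ be its family of closed balls.
\begin{enumerate}
\item If $X$ is CAT(0), then $R(X,d,\cC)=O\big((n+\log N)\,n^7\log(2n)\big)$.
\item If $X$ is not CAT(0), then $R(X,d,\cC)=\infty$.
\end{enumerate}
\end{restatable}

For example, balls can be chased in a flat square, but not on the four sloping faces of a pyramid over that square, however low its apex. Thus ball chasing can fail on a geodesic surface that is arbitrarily close to Euclidean in the bi-Lipschitz sense.

The algorithm behind Theorem~\ref{main} is recursive. The use of phases, of sets of cheap offline paths, and of induction on dimension comes from \citet{BLLS}. Two changes make the recursion polynomial and remove the linear structure. First, we measure progress by the ratio of the circumradius to the diameter of a finite configuration, which Jung's inequality bounds in terms of dimension. Second, each level simulates all possible recursive calls and combines them by the experts method of \citet{BB}. A level then multiplies the ratio by only $1+O(1/n)$ and adds a polynomial term. We have not optimized the exponent, and we make no claim of computational efficiency.

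\section{Curvature and Dimension Preliminaries}

In this section and the next, $X$ is a Hadamard space. We write $\co A$ for the closed convex hull of $A$. For finite $A$, the circumradius is $\rad A=\inf_z\max_{a\in A}d(z,a)$. The following facts are standard; see \citet[Chapter II.2]{BH} and \citet{Stu}.
\begin{itemize}
\item[(F1)] $d([x,y]_\tau,[x',y']_\tau)\le(1-\tau)d(x,x')+\tau d(y,y')$. Hence balls and closed neighborhoods of convex sets are convex. In particular, if $d(a_j,b_j)\le\ell$ for all $j$, then every point of $\co\{a_j\}$ is within $\ell$ of $\co\{b_j\}$.
\item[(F2)] A nonempty closed convex set $S$ contains a unique point $\pi_S(x)$ nearest to $x$, and $d(\pi_S(x),z)\le d(x,z)$ for all $z\in S$.
\item[(F3)] $\big|d^2(x,a)-d^2(y,a)-d^2(x,b)+d^2(y,b)\big|\le2\,d(x,y)\,d(a,b)$.
\item[(F4)] A finite set $A$ has a circumcenter $c\in\co A$, and $\max_{a\in A}d^2(z,a)\ge(\rad A)^2+d^2(z,c)$ for all $z$.
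\item[(F5)] A finitely supported probability measure has a barycenter in the closed convex hull of its support. The distance between two barycenters is at most the transportation ($W_1$) distance between the measures.
\end{itemize}

Suppose that $K$ has doubling dimension at most $\rho$. By iterating the definition, an $r$-separated subset of $K$ with diameter at most $\Delta\ge r$ has at most $(8\Delta/r)^\rho$ points. Hence, if $K$ is closed, its closed bounded subsets are compact. Moreover, the Hausdorff dimension of $K$ is at most $\rho$, and therefore so is its topological dimension.

We use topological dimension only through Jung's inequality. The version below is Theorem~1.3 of \citet{CL}, combined with the description of geometric dimension in Theorem~A of \citet{Kle}.

\begin{theorem}[Jung's inequality]\label{jung}
If $A$ is a finite subset of a closed convex set $K\subseteq X$ of topological dimension at most $n$, then
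\[
(\rad A)^2\le\Big(\frac12-\frac1{2(n+1)}\Big)(\diam A)^2.
\]
\end{theorem}

We also need the variational principle of \citet{Eke}.

\begin{theorem}[Ekeland's principle]\label{ekeland}
Let $\Phi$ be continuous and bounded below on a complete metric space, and let $\lambda>0$. For every $y$ there is an $x$ such that $\Phi(x)+\lambda d(x,y)\le\Phi(y)$ and $\Phi(z)+\lambda d(x,z)\ge\Phi(x)$ for all $z$.
\end{theorem}

The last tool is the method of \citet{BB}, made deterministic by taking barycenters as in \citet{Par}. Its proof is in Appendix~\ref{app}.

\begin{restatable}{lemma}{expertslem}\label{experts}
Let $K_s,K_{s+1},\dots$ be closed convex sets, let $B$ be a closed ball of radius $4w>0$, and let $Q\ge1$. Suppose that each of at most $J$ experts announces a point of $K_u\cap B$ at times $u=s,s+1,\dots$ until it quits. As long as some expert remains, an online algorithm can choose points of $K_u\cap B$ whose movement during $[s,t]$ is at most
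\[
(1+1/Q)\,(c+8Qw\ln J),
\]
where $c$ is the movement during $[s,t]$ of any expert that remains at time $t$.
\end{restatable}

\section{Polynomial Competitive Ratio in Doubling Hadamard Spaces}

\mainthm*

Throughout this section we use the constants
\[
Q=100(n+1),\qquad \eta=Q^{-2},\qquad \eps=\frac{1}{2000\,Q^3},\qquad M=\frac{2Q}{\eps}=4000\,Q^4 .
\]
For integers $k\ge0$, put $\xi_k=8/(k+16)$ and $r_k=\sqrt{1/2-\xi_k}$. Then $r_0=0$, $r_k>0.171$ for $k\ge1$, and
\begin{equation}\label{step}
r_{k+1}^2\le r_k^2+\xi_k^2/8.
\end{equation}

\begin{definition}
A \textbf{$k$-frame of scale $D>0$} is a tuple $A=(a_0,\dots,a_k)$, contained in a member of $\cC$, with $\diam A\le D$ and $\rad A\ge r_kD$.
\end{definition}

A single point is a $0$-frame of every scale. By Theorem~\ref{jung}, a $k$-frame exists only if $\xi_k\ge1/(2n+2)$, and in that case
\begin{equation}\label{depth}
k\le16n\qquad\text{and}\qquad\eta\le\xi_k^2/2500.
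\end{equation}

Our recursive algorithm competes with an adversary who must move all the points of a frame through the requests.

\begin{definition}
Fix a frame $A$ and requests $K_1,K_2,\ldots\in\cC$. A \textbf{bundle} at time $t$ is a family $\gamma=(\gamma^j_u)$, $0\le j\le k$, $0\le u\le t$, with $\gamma^j_0=a_j$ and $\gamma^j_u\in K_u$ for $u\ge1$. Its length and its hull at time $u$ are
\[
|\gamma|=\sum_{u=1}^t\max_j d(\gamma^j_{u-1},\gamma^j_u),\qquad S_u(\gamma)=\co\{\gamma^0_u,\dots,\gamma^k_u\}.
\]
Let $m_t$ be the least length of a bundle at time $t$.
\end{definition}

The minimum exists by compactness, and $m_t$ is nondecreasing. Note that $S_u(\gamma)\subseteq K_u$ for $u\ge1$.

\begin{proposition}\label{rec}
There are numbers $C_k=O(\rho\,Q^7\log Q)$ with the following property. For each $k$-frame $A$ of scale $D$, there is an online algorithm $\Chase(A,D)$ that starts at the circumcenter of $A$ and serves all requests as long as $m_t\le\eps D$. At each such time $t$, its total movement is at most $C_km_t$, and its position is within $D$ of $\co A$.
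\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main} from Proposition~\ref{rec}]
For the $0$-frame $(x_0)$ we have $m_t=\opt_t$. Stay at $x_0$ while $\opt_t=0$. At the first time $t$ with $\opt_t>0$, and whenever $\opt_t$ later exceeds $\eps D$, set $D=2\opt_t/\eps$, simulate $\Chase((x_0),D)$ on the whole history, and follow it from then on.

Let $t_1<\dots<t_f\le T$ be these times, so that $\opt_{t_{i+1}}>2\opt_{t_i}$. Run $i<f$ travels at most $2C_0\opt_{t_i}$, and the last run travels at most $C_0\opt_T$. Routing each switch through $x_0$ gives
\[
\cost_T\le4C_0\sum_{i<f}\opt_{t_i}+C_0\opt_T\le5C_0\opt_T.\qedhere
\]
\end{proof}

We prove Proposition~\ref{rec} by downward induction on $k$. It is vacuous for $k>16n$, where we put $C_k=0$. Fix a $k$-frame $A$, assume the proposition for $k+1$, and rescale the metric so that $D=1$.

\paragraph{Defining the Potential.}
Let
\[
G(y)=\max_jd^2(y,a_j),\qquad
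H_t(y)=\sup_\gamma\Big[d\big(y,S_t(\gamma)\big)-M\big(|\gamma|-m_t\big)\Big],
\]
where $\gamma$ ranges over the bundles at time $t$. Put
\[
g=\frac{G}{32\eps},\qquad\Phi_t=g+H_t .
\]
The term $H_t$ attracts a point to the hulls of all nearly optimal bundles, while $g$ keeps it near the middle of the frame. Call $x$ \emph{stable at time $t$} if $\Phi_t(y)+d(x,y)/16\ge\Phi_t(x)$ for all $y$.

\begin{lemma}\label{basic}
The function $H_t$ is $1$-Lipschitz and has the following properties.
\begin{itemize}
\item[(a)] $H_t(y)\ge d(y,S_t(\gamma^*))$ for each optimal bundle $\gamma^*$, and $|H_t(y)-d(y,\co A)|\le m_t$.
\item[(b)] $H_t\le H_s+M(m_t-m_s)$ for $s\le t$.
\item[(c)] If $x$ is stable at time $t$, then $H_t(x)\le2m_t$.
\end{itemize}
\end{lemma}

\begin{proof}
By (F1), the Hausdorff distance between $S_s(\gamma)$ and $S_t(\gamma)$ is at most the length of $\gamma$ during $[s,t]$. Since $M\ge1$, truncating $\gamma$ at time $s$ cannot decrease $d(y,S_t(\gamma))-M|\gamma|$. This proves (b). Taking $s=0$ gives $H_t(y)\le d(y,\co A)+m_t$, so $H_t$ is finite and $1$-Lipschitz. The lower bounds in (a) follow by taking $\gamma=\gamma^*$.

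For (c), let $y=\pi_{\co A}(x)$. Then $g(y)\le g(x)$ by (F2), while $H_t(y)\le m_t$ and $d(x,y)\le H_t(x)+m_t$ by (a). Stability gives $H_t(x)\le m_t+(H_t(x)+m_t)/16$.
\end{proof}

\paragraph{Defining the Algorithm.}
Time is divided into epochs. An epoch has a starting time $s$, an \emph{anchor} $x$ that is stable at time $s$, and a \emph{width} $w=H_s(x)$. The first epoch starts at time $0$. Its anchor is the circumcenter of $A$, which minimizes both $g$ and $H_0$, and its width is $0$. On receiving $K_t$, the algorithm acts as follows.
\begin{enumerate}
\item If $m_t>\eps$, quit.
\item Keep the current epoch if $w>0$ and both of the following conditions hold:
\begin{align}
M(m_t-m_s)&\le w,\tag{E1}\label{E1}\\
\Phi_t(y)+d(x,y)/16&\ge g(x)+w/2\qquad\text{for all }y\in X.\tag{E2}\label{E2}
\end{align}
Otherwise, let $y$ be a point violating \eqref{E2} if there is one, and let $y=x$ if not. Theorem~\ref{ekeland} gives a point $x'$, stable at time $t$, with $\Phi_t(x')+d(x',y)/16\le\Phi_t(y)$. Start a new epoch at time $t$ with anchor $x'$.
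\item If the current epoch has width $0$, answer with its anchor, which lies in $K_t$ by Lemma~\ref{basic}(a). Otherwise, answer by applying Lemma~\ref{experts} to the experts of the epoch.
\end{enumerate}

The experts of an epoch with $w>0$ are created at its starting time $s$. Put
\[
\delta=w/Q,\qquad D'=(1+3\eta)\delta,
\]
and let $\cN$ be a maximal $(\delta/M)$-separated subset of $K_s\cap\bar B(x,3w)$. There is one expert for each $(k+1)$-frame $A'\in\cN^{k+2}$ of scale $D'$. At time $s$ it announces the circumcenter of $A'$, and it then runs $\Chase(A',D')$ on $K_{s+1},K_{s+2},\dots$. By induction, all its answers lie in $\bar B(x,4w)$. Since $k+2\le Q$, the number of experts is at most
\[
J=(48QM)^{\rho Q}.
\]

\paragraph{Finding a Good Expert.}
Conditions \eqref{E1} and \eqref{E2} hold at the start of an epoch by stability, and hence at all times in the epoch. The next lemma is the geometric core of the proof. It shows that some expert always remains, and that this expert faces almost the same offline cost as we do. For $k=16n$, it shows that epochs of positive width do not occur.

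\begin{lemma}\label{key}
Let $t$ be a time in an epoch with starting time $s$, anchor $x$ and width $w>0$. There is a $(k+1)$-frame $A'\in\cN^{k+2}$ of scale $D'$, together with a bundle from $A'$ through $K_{s+1},\dots,K_t$, whose length is at most
\[
m_t-m_s+\frac{6\delta}{M}\ \le\ \eps D'.
\]
\end{lemma}

\begin{proof}
Write $r=r_k$ and $\xi=\xi_k$. We have $m_t\le\eps$. Lemma~\ref{basic} and \eqref{E1} give $w\le2\eps$ and $H_t(x)\le2w$.

\medskip\noindent\emph{Step 1: two bundles whose hulls disagree.}
Let $\gamma^*$ be an optimal bundle at time $t$, and let $p$ be the projection of $x$ onto $S_t(\gamma^*)$. Then $d(x,p)\le2w$. The $j$th endpoint of $\gamma^*$ is within $\eps$ of $a_j$, and by (F2) it is no farther from $p$ than from $x$. So (F3) gives $d^2(p,a_j)\le d^2(x,a_j)+4\eps w$, and therefore
\begin{equation}\label{gp}
g(p)\le g(x)+w/8.
\end{equation}
Now \eqref{E2} with $y=p$ gives $H_t(p)\ge w/4$. Hence there is a bundle $\gamma$, with excess $e=|\gamma|-m_t\ge0$, such that
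\begin{equation}\label{far}
\ell:=d\big(p,S_t(\gamma)\big)\ge w/5+Me.
\end{equation}
On the other hand, $\ell\le|\gamma^*|+|\gamma|\le2\eps+e$ by (F1). Thus $e\le\eps$ and $\ell\le1$, and the endpoints $b_j=\gamma^j_t$ satisfy $d(a_j,b_j)\le2\eps$.

\medskip\noindent\emph{Step 2: a small copy of the frame, with an apex.}
Let $L=\sqrt{G(p)}$, so that $L\ge\rad A\ge r$. Let $p'$ be the projection of $p$ onto $S_t(\gamma)$. Put
\[
h=\sqrt{1-r^2},\qquad\tau=\frac{r\delta}{L},\qquad\sigma=\frac{h\delta}{\ell},
\]
with $\tau=0$ when $k=0$. Then $\tau\le\delta$, and $\max(\tau,\sigma)\le\delta/\ell<1$. Define
\[
v_j=[p,b_j]_\tau\quad(0\le j\le k),\qquad q=[p,p']_\sigma,\qquad V=(v_0,\dots,v_k,q).
\]
We have $d(p,q)=h\delta$ and
\begin{equation}\label{spoke}
d(p,v_j)=\tau\,d(p,b_j)\le\tau(L+2\eps)\le(r+2\eps)\delta.
\end{equation}
By (F1), $d(v_i,v_j)\le(1+4\eps)\delta$. By (F2) and the convexity of balls, $d(q,b_j)\le d(p,b_j)$. So \eqref{cat} yields
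\[
d^2(q,v_j)\le d^2(q,p)+\tau^2d^2(p,b_j)\le\big(h^2+(r+2\eps)^2\big)\delta^2\le(1+2\eps)^2\delta^2.
\]
Altogether,
\begin{equation}\label{diamV}
\diam V\le(1+\eta)\delta.
\end{equation}

\medskip\noindent\emph{Step 3: the small copy keeps its radius.}
Let $P=\{v_0,\dots,v_k\}$, and let $c$ be its circumcenter. We claim that
\begin{equation}\label{radP}
(\rad P)^2\ge(r^2-2\eta)\delta^2.
\end{equation}
This is trivial for $k=0$, so assume $k\ge1$. Then $L\ge r>0.171$.

Since $c\in\co P$, inequality \eqref{spoke} gives $d(p,c)\le w$. Thus $d(x,c)\le3w$ and $H_t(c)\le5w$. By \eqref{E2} with $y=c$, and then \eqref{gp},
\[
g(c)\ge g(x)+\frac w2-5w-\frac{3w}{16}\ge g(p)-5w.
\]
So some index $j$ satisfies $d^2(c,a_j)\ge L^2-160\eps w$. This has two consequences. First, $d(c,a_j)\ge L-\eps$, and hence
\[
d(p,b_j)\ge L-\eps-w-2\eps\ge L-5\eps\ge0.17.
\]
Second, since $L\ge d(p,a_j)$, (F3) gives $d^2(c,b_j)\ge d^2(p,b_j)-164\eps w$. Together they imply $d(c,b_j)\ge d(p,b_j)-1000\eps w$. By the triangle inequality,
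\[
\rad P\ge d(c,v_j)\ge d(c,b_j)-(1-\tau)\,d(p,b_j)\ge\tau(L-5\eps)-1000\eps w\ge(r-\eta)\delta,
\]
where we used $1000\eps w=\eta\delta/2$. This proves \eqref{radP}.

\medskip\noindent\emph{Step 4: the apex increases the radius.}
Applying (F4) to $P$ at the point $p$, with \eqref{spoke} and \eqref{radP}, gives $d^2(p,c)\le3\eta\delta^2$. Also $h-r=2\xi/(h+r)\ge\sqrt2\,\xi$. By \eqref{depth},
\[
d(q,c)\ge\big(h-\sqrt{3\eta}\big)\delta\ge(r+\xi)\delta.
\]
Consider any $z\in X$. If $d(z,c)\le\xi\delta/2$, then $d(z,q)\ge(r+\xi/2)\delta$. Otherwise (F4) gives $\max_jd^2(z,v_j)\ge(\rad P)^2+\xi^2\delta^2/4$. It follows that
\begin{equation}\label{radV}
(\rad V)^2\ge\big(r^2+\xi^2/4-2\eta\big)\delta^2.
\end{equation}

\medskip\noindent\emph{Step 5: tracing $V$ back to time $s$.}
Let $\alpha_u$ and $\beta_u$ be the lengths of step $u$ of $\gamma^*$ and $\gamma$. Each bundle has length at least $m_s$ up to time $s$. Hence, by \eqref{E1} and \eqref{far},
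\[
\sum_{u=s+1}^t\alpha_u\le m_t-m_s,\qquad
\sum_{u=s+1}^t\beta_u\le m_t-m_s+e\le\frac{w+Me}{M}\le\frac{5\ell}{M}.
\]
Starting from $p_t=p$ and projecting backwards, we obtain points $p_u\in S_u(\gamma^*)$ for $s\le u\le t$, with $d(p_{u-1},p_u)\le\alpha_u$ by (F1). In the same way we obtain $p'_u\in S_u(\gamma)$ with $p'_t=p'$ and $d(p'_{u-1},p'_u)\le\beta_u$. The tuple
\[
V_u=\big([p_u,\gamma^0_u]_\tau,\ \dots,\ [p_u,\gamma^k_u]_\tau,\ [p_u,p'_u]_\sigma\big)
\]
lies in $K_u$, and $V_t=V$. By (F1), each of its points moves at most $\alpha_u+(\delta/\ell)\beta_u$ in step $u$. So the bundle $V_s,\dots,V_t$ has length at most $m_t-m_s+5\delta/M$.

The points of $V_s$ are within $2w+\delta+2w/M\le3w$ of $x$. Replace each by a point of $\cN$ within distance $\delta/M$, and call the result $A'$. The length of the resulting bundle, and the distance from each point of $A'$ to the corresponding point of $V$, are both at most
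\[
m_t-m_s+\frac{6\delta}{M}\le\frac{2w}{M}=\eps\delta\le\eta\delta.
\]
By \eqref{diamV}, $\diam A'\le D'$. By \eqref{radV}, \eqref{depth} and \eqref{step},
\[
\frac{(\rad A')^2}{D'^2}\ge\frac{r^2+\xi^2/4-4\eta}{(1+3\eta)^2}\ge r^2+\frac{\xi^2}4-7\eta\ge r^2+\frac{\xi^2}8\ge r_{k+1}^2.
\]
Since $A'\subseteq K_s$, it is a $(k+1)$-frame of scale $D'$.
\end{proof}

\paragraph{Bounding the Movement.}
By Lemma~\ref{key}, the algorithm is well defined. Each answer lies within $4w$ of the current anchor. By Lemma~\ref{basic}, it is therefore within $5w+m_s\le11\eps\le1$ of $\co A$, as required.

Fix a time $T$ with $m_T\le\eps$. Number the epochs up to time $T$ by $i=0,\dots,f$. Let epoch $i$ occupy the times $[s_i,t_i]$ and have anchor $x^{(i)}$ and width $w_i$. Put
\[
\phi_i=\Phi_{s_i}(x^{(i)})=g(x^{(i)})+w_i,\qquad d_i=d(x^{(i)},x^{(i+1)}).
\]
We claim that for $i<f$,
\begin{equation}\label{amort}
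\phi_{i+1}+\frac{d_i}{16}+\frac{w_i}2\le\phi_i+\frac32M(m_{s_{i+1}}-m_{s_i}).
\end{equation}
If \eqref{E2} failed at time $s_{i+1}$, the choice of the new anchor gives $\phi_{i+1}+d_i/16\le\phi_i-w_i/2$. Otherwise the algorithm took $y=x^{(i)}$, and Lemma~\ref{basic}(b) gives $\phi_{i+1}+d_i/16\le\phi_i+M(m_{s_{i+1}}-m_{s_i})$. In this second case either $w_i=0$ or \eqref{E1} failed, so $w_i\le M(m_{s_{i+1}}-m_{s_i})$. Thus \eqref{amort} holds in both cases.

Since $\phi_0=\min g$ and $\phi_f\ge\min g+w_f$, summing \eqref{amort} yields
\begin{equation}\label{sums}
\sum_{i<f}d_i\le24Mm_T,\qquad\sum_{i\le f}w_i\le3Mm_T.
\end{equation}

The move from epoch $i$ to epoch $i+1$ costs at most $4w_i+d_i+4w_{i+1}$. There is no movement within an epoch of width $0$. For any other epoch, apply Lemma~\ref{key} at time $t_i$, the induction hypothesis to the resulting expert, and Lemma~\ref{experts}. The movement within the epoch is at most
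\[
\Big(1+\frac1Q\Big)\Big[C_{k+1}\Big(m_{t_i}-m_{s_i}+\frac{6w_i}{QM}\Big)+8Qw_i\ln J\Big].
\]
Adding these bounds and using \eqref{sums}, we find that the total movement is at most $C_km_T$, where
\[
C_k=\Big(1+\frac{20}Q\Big)C_{k+1}+48M(1+Q\ln J).
\]
The additive term is $O(\rho\,Q^6\log Q)$. There are $16n+1\le Q$ levels, so the multiplicative factors have bounded product. Hence $C_k=O(\rho\,Q^7\log Q)$. This proves Proposition~\ref{rec}, and with it Theorem~\ref{main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Every subset of $X$ has doubling dimension $O(\rho)$ \citep[Section 3]{Pap} and topological dimension at most $\rho$. So Theorem~\ref{main} applies to all closed convex sets, including balls.

For functions we use the reduction of \citet{BLLS}. The product $X\times\R$ is a Hadamard space of doubling dimension $O(\rho)$. Start at $(x_0,0)$, and replace $f_t$ by two requests: its epigraph, followed by $X\times\{0\}$. This at most doubles the offline cost. If the set chaser answers the epigraph with $(x_t,h_t)$, play $x_t$. The movement and the service cost are then each at most the movement of the set chaser.
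\end{proof}

\begin{remark}
Consider an $n$-dimensional Hadamard manifold with sectional curvature at least $-1$. By volume comparison, sets of diameter at most $\Delta$ have doubling dimension $O(n(1+\Delta))$. Convex requests of this diameter can therefore be chased with ratio $O((1+\Delta)\,n^8\log(2n))$, wherever in the manifold they appear.
\end{remark}

\section{Infinite Competitive Ratio for Complexes That Are Not CAT(0)}

We use two standard facts about a finite Euclidean complex $X$.
\begin{itemize}
\item[(C1)] Geodesics in $X$ and in its links consist of finitely many segments, each straight in some simplex. There is an integer $m$ such that any two points of $X$ are joined by a geodesic with at most $m$ segments \citep[Chapter I.7]{BH}.
\item[(C2)] If $X$ is not CAT(0), then either $X$ contains an isometrically embedded circle, or the link of some simplex $F$ contains an isometrically embedded circle of length less than $2\pi$. This is \citet[Theorem II.5.4]{BH}, applied to $X$ and its iterated links. Near an interior point of $F$, the complex is the product of $\R^{\dim F}$ and the Euclidean cone over the link of $F$.
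\end{itemize}

\complexthm*

\begin{proof}
Suppose that $X$ is CAT(0). Then local geodesics are geodesics, so each simplex is isometrically embedded. Covering a ball one simplex at a time shows that the doubling dimension is $O(n+\log N)$. Part 1 follows from Theorem~\ref{main}.

Now suppose that $X$ is not CAT(0). We will find a segment from which balls can remove any short subinterval, and use these balls to force the player away from its current position.

\paragraph{Finding a Peak.}
We first find a point $z$, and a straight segment in a simplex, such that $d(z,\cdot)$ is larger at the midpoint of the segment than at both ends. If $X$ contains an isometric circle, take a short straight arc of it, and let $z$ be antipodal to its midpoint.

Otherwise, by (C2), $X$ contains an isometric copy of a neighborhood of the apex of a flat cone with angle $\vartheta<2\pi$. By (C1), some narrow sector of this cone is a planar sector in a single simplex. Take a chord of the sector perpendicular to its bisector, at a small distance $a$ from the apex. Let $z$ lie on the opposite ray, also at distance $a$. The point of the chord at signed distance $u$ from the bisector has squared distance
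\[
2a^2+u^2-2a\big(a\cos(\vartheta/2)+|u|\sin(\vartheta/2)\big)
\]
from $z$. This has a strict local maximum at $u=0$, so a short piece of the chord works.

After a small perturbation, we may assume that the segment lies in the interior of a maximal simplex $Y$. Let $y$ be the last point of the segment at which $d(z,\cdot)$ is maximal. It is an interior point of the segment, and $y\ne z$.

\paragraph{Two Directions of Arrival.}
Choose a closed ball $O=\bar B(y,r)$ inside $Y$ such that $z\notin O$ and $d$ is Euclidean on $O$. For $z'$ outside the interior of $O$, and $y'$ in that interior,
\[
d(z',y')=\min_{v\in\partial O}\big(d(z',v)+|y'-v|\big).
\]
Let $E(z',y')$ be the set of unit vectors $(y'-v)/|y'-v|$, taken over the minimizers $v$. By the rule for differentiating a minimum, the right derivative of $d(z',\cdot)$ at $y'$ along a line with direction $e$ is $\min\langle e,E(z',y')\rangle$. The left derivative is $\max\langle e,E(z',y')\rangle$.

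We claim that $2\le|E(z,y)|<\infty$. Consider paths from $z$ to $y'\in Y$ made of $m$ straight segments in a prescribed sequence $\Sigma$ of simplices, followed by one segment in $Y$. Segments may be degenerate. For each $\Sigma$ that admits such paths, let $f_\Sigma(y')$ be their least length. The length is jointly convex in $y'$ and the breakpoints, so $f_\Sigma$ is convex and Lipschitz on $Y$. By (C1), $d(z,\cdot)=\min_\Sigma f_\Sigma$ on $Y$, and this is a finite minimum.

For each minimizer $v$ at $y$, some $f_\Sigma$ lies below $d(z,v)+|\cdot-v|$ and touches it at $y$. That convex function is then differentiable at $y$, with gradient $(y-v)/r$. Different minimizers require different $\Sigma$, so $E(z,y)$ is finite.

If $E(z,y)$ were a single vector, then $d(z,\cdot)$ would have derivative $0$ at $y$ along our segment. Every $f_\Sigma$ with $f_\Sigma(y)=d(z,y)$ would then, by convexity, attain its minimum over the segment at $y$. Hence $d(z,\cdot)\ge d(z,y)$ on the segment near $y$, contradicting the choice of $y$. This proves the claim.

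\paragraph{Moving the Peak.}
Pick distinct $e_1,e_2\in E(z,y)$. Choose a unit vector $e$, orthogonal to no member of $E(z,y)$, with $\langle e,e_1\rangle>0>\langle e,e_2\rangle$. Let $z_\lambda$, $\lambda\in[0,1]$, run along a geodesic from $z$ to $y-re_1$. These points lie on a geodesic from $z$ to $y$, so $E(z_\lambda,y)\subseteq E(z,y)$.

By compactness, there are $\alpha\in(0,1]$ and $r'\in(0,r)$ such that all one-sided derivatives of
\[
\psi_\lambda(u)=d(z_\lambda,y+ue),\qquad|u|\le r',\quad\lambda\in[0,1],
\]
have absolute value at least $\alpha$. The right derivative never exceeds the left one, so $\psi_\lambda$ has no interior local minimum. It therefore has a unique maximizer $u_\lambda$, and
\begin{equation}\label{peak}
\psi_\lambda(u)\le\psi_\lambda(u_\lambda)-\alpha|u-u_\lambda|\qquad\text{for }|u|\le r'.
\end{equation}
By uniqueness, $u_\lambda$ is continuous in $\lambda$. The choice of $e$ gives $u_0=0$. Also $u_1>0$, because $\psi_1'(0)=\langle e,e_1\rangle>0$. So every point of $[0,u_1]$ is the maximizer of some $\psi_\lambda$.

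\paragraph{Defining the Requests.}
Fix an integer $k\ge2$ and a sufficiently small $\delta>0$. Let $P=\{y+i\delta e:0\le i<k\}$, and let $I$ be the segment spanned by $P$. The player starts at $y$. When the player is at $x$, the adversary acts as follows.
\begin{itemize}
\item Suppose that $d(x,I)\le\alpha\delta/4$. Let $p\in I$ be nearest to $x$, choose $\lambda$ with $p=y+u_\lambda e$, and request $\bar B(z_\lambda,\,d(z_\lambda,p)-\alpha\delta/2)$. By \eqref{peak}, this ball contains all points of $I$ at distance at least $\delta/2$ from $p$. So it omits at most one point of $P$, and that point is within $\delta$ of $x$.
\item Suppose that $d(x,y)\ge(k+1)\delta$. Request $\bar B(y,k\delta)$, which contains $P$.
\item In the remaining case, let $p\in I$ be nearest to $x$, and put $c=p-\frac r2\cdot\frac{x-p}{|x-p|}\in O$. Request $\bar B(c,\,r/2+\alpha\delta/8)$. Every point of $I$ is within $\sqrt{r^2/4+k^2\delta^2}$ of $c$, so this ball contains $P$ when $\delta$ is small.
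\end{itemize}
In each case the requested ball is at distance at least $\alpha\delta/8$ from $x$. Thus $\cost_T\ge T\alpha\delta/8$.

\paragraph{Bounding the Competitive Ratio.}
We use the averaging argument of \citet{MMS}. Let $o_1,o_2,\dots$ be the successive omitted points of $P$. At total cost at most $k^2\delta$, place $k-1$ offline players on distinct points of $P$, avoiding $o_1$ if it exists. When $o_{i+1}\ne o_i$ is omitted, the offline player at $o_{i+1}$ moves to $o_i$. All $k-1$ players serve all the requests.

Each $o_i$ is within $\delta$ of the online player when it is omitted. Therefore
\[
(k-1)\,\opt_T\le k^2\delta+\cost_T+2T\delta\le k^2\delta+\frac{17}{\alpha}\,\cost_T.
\]
Letting $T\to\infty$ gives $R(X,d,\cC)\ge\alpha(k-1)/17$. Since $\alpha$ does not depend on $k$, the ratio is infinite.
\end{proof}

\appendix

\section{Proof of the Experts Lemma}\label{app}

\expertslem*

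\begin{proof}
Let $c^i_u$ be the movement of expert $i$ during $[s,u]$, with $c^i_u=\infty$ once it has quit. Put
\[
\beta=\frac1{8Qw},\qquad Z_u=\sum_ie^{-\beta c^i_u},\qquad\mu^i_u=\frac{e^{-\beta c^i_u}}{Z_u}.
\]
At time $u$, play the barycenter of the experts' points with weights $\mu_u$. It lies in $K_u\cap B$ by (F5).

We transport the measure at time $u-1$ to the measure at time $u$ in two stages. First we change the weights while keeping the old positions. Since $\mu^i_{u-1}\ge\mu^i_uZ_u/Z_{u-1}$, the mass that must move is at most
\[
1-\frac{Z_u}{Z_{u-1}}\le\ln\frac{Z_{u-1}}{Z_u},
\]
and it travels a distance of at most $8w$. Next we move the remaining experts to their new positions. By Jensen's inequality, with sums over these experts, this costs
\[
\sum_i\mu^i_u(c^i_u-c^i_{u-1})\le\frac1\beta\ln\sum_i\mu^i_u\,e^{\beta(c^i_u-c^i_{u-1})}\le\frac1\beta\ln\frac{Z_{u-1}}{Z_u}.
\]
By (F5), the total movement is at most $(8w+1/\beta)\ln(Z_s/Z_t)$. The lemma follows from $Z_s\le J$ and $Z_t\ge e^{-\beta c}$.
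\end{proof}

\end{document}
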